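# The Logarithmic Cost of Quadratic Regularization in Fenchel Dual Gradient Methods over Periodic Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine how far the iteration complexities of the regularized Fenchel dual gradient method (RFDGM) of Wu, Sou, and Lu can be improved. These are $O(\frac1{\epsilon^2}\ln\frac1\epsilon)$ for convex problems with bounded constraints and $O(\frac1\epsilon\ln\frac1\epsilon)$ for strongly convex problems. For problems of unrestricted dimension with a dual optimum of bounded norm, we prove a dichotomy among $B$-connected networks whose normalized weight matrices are periodic in time. If these matrices are all proportional, the logarithm can be deleted. On every other such network, both bounds are tight, including the logarithm. This holds however the constant regularization parameters are tuned, with a common primal parameter, and even if any convex combination of the iterates may be returned. Finally, a simple non-quadratic dual regularizer, combined with averaging, removes the logarithm on every $B$-connected network. No smooth convex dual regularizer minimized at the origin saves more.**

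***Index Terms*—distributed optimization, regularization, Fenchel duality, lower complexity bounds.**

## I. Introduction

In distributed optimization, the nodes of a network minimize a sum of private objectives under private constraints by exchanging messages with their neighbors. When the links change over time, the algorithm changes with them, and it is natural to ask what this costs.

Several methods tolerate changing links. The projected subgradient method [3] converges asymptotically under distinct local constraints. The Fenchel dual gradient method (FDGM) [2] applies the weighted gradient iteration of [4], [5] to the dual of a strongly convex problem, and has an $O(1/\sqrt k)$ primal rate. Its constant depends on the size of a dual level set. The same is true of the sublinear rates for scalar resource allocation in [6] and for the Anderson-accelerated FDGM in [7].

Wu, Sou, and Lu [1] combine FDGM with the double smoothing technique of [8]. The resulting RFDGM needs only a bound on one dual optimum. It attains accuracy $\epsilon$ in $O(\epsilon^{-p}\ln\frac1\epsilon)$ iterations, where $p=1$ for strongly convex problems and $p=2$ for convex problems with bounded constraints. They give no lower bound, and they propose non-quadratic regularization as a possible source of acceleration.

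The logarithm looks like a by-product of the analysis. The ordinary gradient method makes the gradient $O(1/k)$ without one [9], and the logarithms caused by regularization can often be removed by decreasing its parameter [10]. The lower bounds for time-varying networks in [11] are polynomially smaller than the bounds of [1], so they do not settle the matter.

In this paper, we show that the logarithm is real, and we identify its cause. For problems of unrestricted dimension with a dual optimum of bounded norm, our results are as follows:

1) On *every* periodic $B$-connected network whose weight matrices are not all proportional, RFDGM needs $\Omega(\epsilon^{-p}\ln\frac1\epsilon)$ iterations. Neither tuning its constant parameters nor averaging its iterates helps.
2) If the weight matrices are proportional, the complexity is $\Theta(\epsilon^{-p})$.
3) On the networks in 1), FDGM is polynomially slower than RFDGM. The advantage of regularization, inferred in [1] from two upper bounds, is thus a true separation.
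4) A non-quadratic dual regularizer with averaging gives $O(\epsilon^{-p})$ on every $B$-connected network. This is optimal among smooth convex dual regularizers minimized at the origin.

The main contribution is 1). Its proof borrows several ideas. Building convex functions around a prescribed trajectory is the approach of [12], [13]. That a variable metric can steer a gradient step within a cone is used in [14]. Gradient trajectories that keep turning into new directions go back to Baillon [15], and our tracking estimate is an averaging argument in the sense of [16]. Here, however, the metric is not ours to choose. The network is given, and the steering must be produced by the local objectives.

Section II states the setting, and Section III constructs the hard instances. Section IV derives the complexities, Section V treats non-quadratic regularizers, and Section VI concludes.

### Notation

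We write $\|\cdot\|$ for Euclidean and operator norms, $e_i$ for the unit vectors of $\mathbb R^n$, and $(a)_+=\max\{a,0\}$. Bold letters stack $n$ vectors of $\mathbb R^d$. An $n\times n$ matrix $W$ acts on them as $W\otimes I_d$, and $\|\mathbf y\|_W^2=\langle\mathbf y,W\mathbf y\rangle$. A set used as a subscript selects components. The consensus subspace is $S=\{\mathbf x:x_1=\dots=x_n\}$, and $P$ is the orthogonal projection onto $S^\perp$. A function is $M$-smooth if its gradient is $M$-Lipschitz.

### Preliminaries

By [12, Theorem 4], finitely many triples $(w,s,\psi)$ are the points, gradients, and values of a convex $M$-smooth function if and only if every ordered pair of them satisfies
$$\tilde\psi\ge\psi+\langle s,\tilde w-w\rangle+\tfrac1{2M}\|\tilde s-s\|^2 .$$
Suppose instead that all pairs satisfy
$$\|\tilde s-s\|\le M\|\tilde w-w\|,\qquad|\tilde\psi-\psi-\langle s,\tilde w-w\rangle|\le M\|\tilde w-w\|^2.\tag{1}$$
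Then the triples come from a $17M$-smooth function. To see this, add $2M\|w\|^2$, interpolate with constant $13M$, and subtract the quadratic again.

## II. Problem Formulation

The nodes $\mathcal V=\{1,\dots,n\}$, $n\ge2$, solve
$$\text{minimize}\ \ F(\mathbf x)=\sum_{i\in\mathcal V}f_i(x_i)\quad\text{subject to}\ \ \mathbf x\in X\cap S,\tag{2}$$
where $X=X_1\times\dots\times X_n$. Each $X_i\subseteq\mathbb R^d$ is closed and convex, and $f_i$ is continuous and convex on $X_i$. Let $F^\star$ be the optimal value, and define
$$D_\gamma(\mathbf w)=\sup_{\mathbf x\in X}\ \langle\mathbf w,\mathbf x\rangle-F(\mathbf x)-\tfrac\gamma2\|\mathbf x\|^2,\qquad D=D_0 .$$

We assume that (2) has a solution, and that $D(\mathbf w^\star)=-F^\star$ for some $\mathbf w^\star\in S^\perp$ with $\|\mathbf w^\star\|\le1$. We consider the two classes of [1], normalized and with $d$ arbitrary:

- In $\mathcal P_1$, each $f_i$ is 1-strongly convex on $X_i$. We put $\theta=1$ and $\gamma=0$.
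- In $\mathcal P_2$, each $X_i$ lies in the unit ball. We put $\theta=0$, and $\gamma>0$ is a parameter.

In both classes, $D_\gamma$ is $1/(\gamma+\theta)$-smooth and
$$D-n\gamma/2\le D_\gamma\le D.\tag{3}$$

A *dual regularizer* is a function $R(\mathbf w)=\sum_iR_i(w_i)$, where $R_i$ is convex, $\kappa_i$-smooth, and satisfies $R_i\ge R_i(0)=0$. Then $\Phi=D_\gamma+R$ is $L$-smooth with $L=1/(\gamma+\theta)+\max_i\kappa_i$. Starting from $\mathbf w^0=\mathbf 0$, the method is
$$\mathbf x^k=\nabla D_\gamma(\mathbf w^k),\qquad\mathbf y^k=\mathbf x^k+\nabla R(\mathbf w^k),\qquad\mathbf w^{k+1}=\mathbf w^k-\tfrac1LW_k\mathbf y^k.\tag{4}$$
RFDGM is the case $R_i=\frac{\kappa_i}2\|\cdot\|^2$ with $\kappa_i\ge0$, and FDGM is the case $R=0$ on $\mathcal P_1$.

We call the sequence $(W_k)$ the *network*, and impose the following throughout.

**Assumption 1.** *Each $W_k$ is the weighted Laplacian of an undirected graph $(\mathcal V,\mathcal E^k)$ with $\mathcal E^k\neq\emptyset$. All link weights are at least $\underline h>0$, and $W_k\preceq\bar cI$ with $\bar c<2$. For some $B$, the graph $(\mathcal V,\bigcup_{k=jB}^{(j+1)B-1}\mathcal E^k)$ is connected for every $j\ge0$.*

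In the notation of [1], $W_k=L\alpha^kH_{\mathcal G^k}$. With equal local parameters, the Laplacian and Metropolis rules of [1, Section V-B] give such matrices, independently of the regularization.

The network is *periodic* if $W_{k+T}=W_k$ for some $T\geq1$ and all $k$. It is *static* if all $W_k$ are multiples of one matrix, so that only the step-size varies. A network whose link set ever changes is not static. In particular, the cyclic link schedules simulated in [1] are not static.

A point $\mathbf x\in X$ is *$\epsilon$-accurate* if $\|P\mathbf x\|\le\epsilon$ and $|F(\mathbf x)-F^\star|\le\epsilon$. For a given network, class, and choice of $(\gamma,R)$, we use two complexities:

- $\overline K(\epsilon)$ is the least $K$ such that, on every problem, all $\mathbf x^k$ with $k\ge K$ are $\epsilon$-accurate.
- $\underline K(\epsilon)$ is the least $K$ such that, on every problem, some convex combination of $\mathbf x^0,\dots,\mathbf x^K$ is $\epsilon$-accurate.

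The results of [1] bound $\overline K$ from above. We bound the smaller quantity $\underline K$ from below. Constants in asymptotic notation depend only on the network.

## III. Construction of Hard Instances

In this section, the network is periodic and not static. We consider RFDGM with $0<\gamma+\theta\le1$ and $0\le\kappa_i\le\kappa$, and put $\lambda=\kappa/L\le\kappa$.

Two nodes will act as *terminals*, with almost flat dual functions, and the others as *relays*. The flow between the terminals depends on the curvature of the relays, so slightly non-quadratic relays can deflect it. The deflection carries the dual iterate away from the optimum, to a distance that is a power of $1/\kappa$. Coming back takes order $(L/\kappa)\ln(1/\kappa)$ iterations.

We fix constants $\rho,\nu,\Lambda,\delta$ in this order, depending only on the network, with $\nu,\delta$ small and $\Lambda\ge1$ large. Then $\kappa$ is taken sufficiently small. Positive constants $C_0,c_0$ depend only on the network and $\rho$, while $C,c$ may also depend on $\nu$. Their values may change between occurrences.

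### A. Flow through a Periodic Network

Let $J=\{3,\dots,n\}$. Hold the gradients of nodes 1 and 2 at $\pm1$, and give each node in $J$ the dual function $\frac\rho2w^2$. A periodic regime of the gradients $v^t\in\mathbb R^n$ satisfies
$$v_1^t=1,\quad v_2^t=-1,\quad v_J^{t+1}=v_J^t-\rho(W_tv^t)_J,\quad v^T=v^0.\tag{5}$$
Summing over a period gives
$$\sum_{t=0}^{T-1}W_tv^t=m\,(e_1-e_2)\tag{6}$$
for a scalar $m$, the flow per period. A dot denotes differentiation in $\rho$.

**Lemma 1.** *After relabeling the nodes, (5) and (6) have a solution $v^t,m$ that is rational in $\rho$. There is $\rho\in(0,\frac14]$ at which it is finite and the following hold:*

*(a) $m>0$ and $\dot m>0$.*

*(b) For each $i\in J$, any two of the functions $0,v_i^0,\dots,v_i^{T-1}$ that agree at $\rho$ are identical.*

*(c) $\omega_0:=\|(I-\rho[W_{T-1}]_{JJ})\cdots(I-\rho[W_0]_{JJ})\|<1$.*

*Proof.* See Appendix A. □

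For example, if $n=3$ and the links $\{1,3\}$ and $\{2,3\}$ alternate with weight $h$, then $m=2h/(2-\rho h)$. On a static network, $m$ would not depend on $\rho$.

### B. A Descent Curve That Moves Away from the Optimum

The function $\operatorname{sech}$ is the characteristic function of a probability law with variance 1. Hence there is a smooth curve $\varphi$ in a real Hilbert space with
$$\langle\varphi(\sigma),\varphi(\tau)\rangle=\operatorname{sech}(\sigma-\tau),\qquad\|\varphi'\|=1.$$
A prime denotes differentiation in $\sigma$. Let $\Sigma_0=\delta\ln\frac1\kappa$ and $\Sigma=(1+\frac\nu4)\Sigma_0$. For $\sigma\ge0$, define the scales
$$\ell(\sigma)=\tfrac{\sqrt\nu}4\,e^{\frac\nu2\min\{\sigma,\Sigma_0\}-(\sigma-\Sigma_0)_+},\qquad q(\sigma)=\Lambda\lambda\,\ell(\Sigma_0)e^{\Sigma_0-\sigma},\qquad\mu=q/\ell .$$
On $[0,\Sigma]$, they satisfy
$$\ell\ge\ell(0),\qquad\Lambda\lambda\le\mu\le\Lambda\lambda\kappa^{-2\delta},\qquad q\le q_0:=q(0)\le\mu(0).\tag{7}$$
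Moreover, $\mu=\Lambda\lambda$ on $[\Sigma_0,\Sigma]$. The position, gradient, and value along the curve are
$$u(\sigma)=\int_\sigma^\infty e^{-\nu(s-\sigma)}\ell(s)\varphi(s)\,ds,\qquad g=q\varphi,\qquad\Psi(\sigma)=-\int_\sigma^\infty\langle g,u'\rangle\,ds .$$
Thus $u'=-\ell\varphi+\nu u$.

**Lemma 2.** *Let $\nu\le\frac16$. Then $\|u\|\le\sqrt{\pi/\nu}\,\ell$, and for all $\sigma,\tau\ge0$,*
$$\Psi(\tau)-\Psi(\sigma)-\langle g(\sigma),u(\tau)-u(\sigma)\rangle\ge c_0\big[(\ell q)(\sigma)+(\ell q)(\tau)\big]\min\{1,|\sigma-\tau|^2\},\tag{8}$$
$$\Psi\ge c_0\,\ell q,\qquad\langle g,u\rangle-\Psi\ge c_0\,\ell q.\tag{9}$$

*Proof.* See Appendix B. □

The curve is therefore compatible with a convex function minimized at the origin. Its direction is within an angle $O(\sqrt\nu)$ of steepest descent. Nevertheless, $\|u\|\ge c_0\ell$ by (9), and $\ell$ grows by a power of $1/\kappa$ on $[0,\Sigma_0]$.

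### C. Local Dual Functions

One period of the network will correspond to one step of
$$\sigma_0=0,\qquad\sigma_{j+1}=\sigma_j+m\mu(\sigma_j).$$
Let $N$ be the last index with $\sigma_N\le\Sigma$. We write $u_j,g_j,\ell_j,q_j,\mu_j$ for the values at $\sigma_j$. We identify the span of $\{u_j,g_j:j\le N\}$ with $\mathbb R^d$.

The deflection is $\zeta=-\frac{m\nu}{\rho\dot m}\,\mu u$. Lemma 2 and $|\mu'|\le2\mu$ give, almost everywhere,
$$\|\zeta\|+\|\zeta'\|\le C_0\sqrt\nu\,q.\tag{10}$$
For each $\sigma$, define reference gradients and states over one period by
$$\bar y_i^t=v_i^tg+\rho\dot v_i^t\zeta,\qquad\mathbf z^{t+1}=\mathbf z^t-W_t\bar{\mathbf y}^t .$$
The initial states are $z_1^0=u$, $z_2^0=-u$, and $z_i^0=(\bar y_i^0-v_i^0\zeta)/\rho$ for $i\in J$.

Differentiating (5) gives $\dot v_J^{t+1}-\dot v_J^t=-(W_tv^t)_J-\rho(W_t\dot v^t)_J$. By induction on $t$,
$$\bar y_i^t=\rho z_i^t+v_i^t\zeta,\qquad i\in J,\quad0\le t\le T.\tag{11}$$
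Also $mg+\rho\dot m\zeta=-m\mu u'$. Hence (6) and its derivative give
$$\mathbf z^T-\mathbf z^0=(e_1-e_2)\otimes m\mu u'.\tag{12}$$

For $i=1,2$, let $\xi_i=g-\frac{\kappa_i}L(u-u(0))$. Below, the upper sign refers to node 1 and the lower sign to node 2.

**Lemma 3.** *There are convex $\frac12$-smooth functions $\tilde D_i$ on $\mathbb R^d$ with $\nabla\tilde D_i(0)=0$ such that, for $j\le N$ and $t<T$:*

*(a) For $i\in J$, the map $w\mapsto\nabla\tilde D_i(w)-\rho w$ is $C_0\sqrt\nu$-Lipschitz, and $\nabla\tilde D_i(z_i^t(\sigma_j))=\bar y_i^t(\sigma_j)$.*

*(b) For $i=1,2$, we have $\|\nabla\tilde D_i\|\le Cq_0$. Whenever $\|w\mp u_j\|\le\sqrt\kappa$,*
$$\|\nabla\tilde D_i(w)\mp\xi_i(\sigma_j)\|\le C\mu_j(\|w\mp u_j\|+q_0).$$

*Proof.* See Appendix C. □

Let $\tilde w_i^0=z_i^0(0)$ for $i\ne2$, and choose $\tilde w_2^0$ so that $\tilde{\mathbf w}^0\in S^\perp$. Consider the following shifted and rescaled form of RFDGM:
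$$\tilde y_i^k=\nabla\tilde D_i(\tilde w_i^k)+\tfrac{\kappa_i}L(\tilde w_i^k-\tilde w_i^0),\qquad\tilde{\mathbf w}^{k+1}=\tilde{\mathbf w}^k-W_k\tilde{\mathbf y}^k.\tag{13}$$

**Lemma 4.** *For $k<NT$ and $j=\lfloor k/T\rfloor$,*
$$\|\tilde w_1^k-u_j\|+\|\tilde w_2^k+u_j\|+\|\tilde{\mathbf w}_J^k\|+q_0\le\lambda\kappa^{-1/4}.$$

*Proof.* See Appendix D. □

## IV. Complexity Analysis

In this section, we turn the construction into a primal problem and determine the complexity of RFDGM.

### A. Slow Convergence of RFDGM

**Theorem 1.** *Suppose the network is periodic and not static. There are $\beta,\kappa_0\in(0,1)$, depending only on the network, with the following property. Let $p\in\{1,2\}$, $0<\gamma+\theta\le1$, $0<\kappa\le\kappa_0$, and $\kappa_i\in[0,\kappa]$. Then, on some problem in $\mathcal P_p$, every convex combination $\bar{\mathbf x}$ of the RFDGM iterates $\mathbf x^k$ with*
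$$k\le\beta\,\frac L\kappa\ln\frac1\kappa$$
*satisfies $\|P\bar{\mathbf x}\|\ge\kappa^{1-\beta}$. In this problem, every $X_i$ is the unit ball and every $f_i-\frac\theta2\|\cdot\|^2$ is piecewise linear. The problem and its dimension depend on the parameters.*

*Proof.* See Appendix E. □

With the parameters of [1], $\kappa$ is of order $\epsilon$. The feasibility error thus exceeds $\epsilon$ by a power of $1/\epsilon$ during a constant fraction of the number of iterations allowed in [1].

### B. Bounds for Arbitrary Networks

The next two lemmas hold for every dual regularizer and need no periodicity. The first restricts the useful parameters.

**Lemma 5.** *Let $\epsilon\le\frac18$. If $\gamma\ge4\epsilon$, then $\underline K(\epsilon)=\infty$. Otherwise, $L\ge\epsilon^{1-p}/4$ and $\underline K(\epsilon)\ge c_0L/\epsilon$. For RFDGM, we also have $\underline K(\epsilon)=\infty$ whenever some $\kappa_i\ge32\epsilon$.*

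*Proof.* See Appendix F. □

The second collects estimates of a standard kind (cf. [1], [2], [5], [9]).

**Lemma 6.** *(a) For all $\mathbf x\in X$ and $k\ge0$,*
$$F(\mathbf x)-F^\star\ge-\|P\mathbf x\|,\qquad F(\mathbf x^k)-F^\star\le\|\mathbf w^k\|\,\|P\mathbf x^k\|+n\gamma/2 .$$
*In addition, $D_\gamma(\mathbf 0)-\inf_{S^\perp}D_\gamma\le\sqrt n+n\gamma/2$.*

*(b) For every $j\ge0$,*
$$\sum_{k=jB}^{(j+1)B-1}\|P\mathbf y^k\|^2\le C_0L\big[\Phi(\mathbf w^{jB})-\Phi(\mathbf w^{(j+1)B})\big].$$

*(c) Suppose $\hat{\mathbf w}$ minimizes $\Phi$ on $S^\perp$ and $\|\mathbf w^k-\hat{\mathbf w}\|\le M$ for all $k$. Then, for every positive multiple $K$ of $B$,*
$$\frac1K\sum_{k=K}^{2K-1}\|P\mathbf y^k\|\le\frac{C_0LM}K .$$

*Proof.* See Appendix G. □

### C. Iteration Complexity on Periodic Networks

**Theorem 2.** *Fix a periodic network satisfying Assumption 1, and let $p\in\{1,2\}$. For RFDGM on $\mathcal P_p$, take the infimum of $\underline K(\epsilon)$, or of $\overline K(\epsilon)$, over $\kappa_1,\dots,\kappa_n\ge0$ and, if $p=2$, over $\gamma>0$. As $\epsilon\to0$, both infima are*
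$$\Theta(\epsilon^{-p})\ \text{ if the network is static,}\qquad\Theta\big(\epsilon^{-p}\ln\tfrac1\epsilon\big)\ \text{ otherwise.}$$
*In both cases, the order is attained with parameters proportional to $\epsilon$.*

*Proof.* See Appendix H. □

Theorem 2 puts no lower limit on the amount of variation. On a complete graph with $n\ge3$, an arbitrarily small periodic change in one link weight forces the logarithm, although its coefficient may then be small.

Taking $\kappa_i=0$ and $\kappa=(2\epsilon)^{1/(1-\beta)}$ in Theorem 1 gives the following.

**Corollary 1.** *On a periodic network that is not static, FDGM has $\underline K(\epsilon)=\Omega(\epsilon^{-1-\beta})$ on $\mathcal P_1$, where $\beta>0$ depends on the network.*

### D. Comparison with Related Results

Theorems 2 and 3 of [1] supply the upper bound in the second case of Theorem 2. Their dependence on $\epsilon$ is therefore exact on the non-static periodic networks, and too large by a logarithm on the static ones.

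Corollary 1 is consistent with the $O(1/k)$ dual rates of [2], [7]. Those rates involve a level set whose size is not controlled by $\|\mathbf w^\star\|$. The analogous distinction for cyclic block coordinate descent is studied by performance estimation in [17].

For unconstrained Lipschitz objectives, [11] establishes optimal communication complexities of order $1/\epsilon$, and $1/\sqrt\epsilon$ under strong convexity. Its lower bounds cover a broad class of algorithms on a specially chosen network. Ours concern the iteration (4) on each given network, and do not restrict accelerated methods.

## V. Regularizer Selection

A quadratic regularizer must be weak everywhere to avoid biasing the solution, and this permits the excursion in Section III. A better regularizer vanishes near $\mathbf w^\star$ and is strong farther away. We take
$$R_i(w)=\tfrac12(\|w\|-2)_+^2.\tag{14}$$
This function is convex and 1-smooth, and it does not depend on $\epsilon$. Each node still sends one vector per iteration.

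**Theorem 3.** *Suppose Assumption 1 holds, and let $p\in\{1,2\}$.*

*(a) Use (14) with $0<\gamma+\theta\le1$. For every problem in $\mathcal P_p$ and every positive multiple $K$ of $B$, the average $\frac1K\sum_{k=K}^{2K-1}\mathbf x^k$ is $C_0(L/K+\gamma)$-accurate. Hence $O(\epsilon^{-p})$ iterations suffice, with $\gamma$ proportional to $\epsilon$ if $p=2$.*

*(b) For every dual regularizer and every $\gamma$ allowed in Section II, $\underline K(\epsilon)\ge c_0\epsilon^{-p}$ for $\epsilon\le\frac18$.*

*Proof.* See Appendix I. □

For the dual regularizers of Section II, this answers the question raised in [1]. On a non-static periodic network, changing the regularizer can reduce $\underline K$ by the factor $\ln\frac1\epsilon$, and by no larger order.

## VI. Conclusion

We have determined the order in $\epsilon$ of the worst-case complexity of RFDGM on every periodic network satisfying Assumption 1. The logarithm appears exactly when the weight matrices are not proportional, and a non-quadratic dual regularizer with averaging removes it. We have not optimized the dependence on $n$ and $B$, and the dimension of our hard instances grows as $\epsilon\to0$. Fixed dimension, aperiodic networks, and non-quadratic primal regularizers remain to be studied.

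## Appendix

### A. Proof of Lemma 1

The matrix $\bar W=\sum_{t<T}W_t$ is the Laplacian of a connected graph, so its proper principal submatrices are positive definite. Also $n\ge3$, because every two-node network is static.

For nodes $a\ne b$, let $\bar v$ be the unique vector with $\bar v_a=1$, $\bar v_b=-1$, and $(\bar W\bar v)_i=0$ for $i\ne a,b$. Then $\bar W\bar v$ is a positive multiple of $e_a-e_b$.

Suppose that $(W_t\bar v)_i=0$ for all pairs $a,b$, all $t$, and all $i\ne a,b$. Then every $e_a-e_b$ is an eigenvector of $W_t\bar W^\dagger$. The identity $(e_a-e_b)+(e_b-e_i)=e_a-e_i$ forces all these eigenvalues to coincide. Thus each $W_t$ is a multiple of $\bar W$, a contradiction. We may therefore take $a=1$ and $b=2$ so that the vectors $r^t=(W_t\bar v)_J$ are not all zero.

Eliminate $v_J^1,\dots,v_J^T$ from (5) and divide by $\rho$. This gives a linear system for $v_J^0$ with polynomial coefficients. At $\rho=0$, it is the nonsingular system that defines $\bar v$. Hence $v^t$ and $m$ are rational and finite near 0, with $v^t(0)=\bar v$.

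Multiplying (6) by $\bar v$ gives $2m=\sum_t\langle W_t\bar v,v^t\rangle$, so $m(0)>0$. Differentiating (5) at 0 gives $r^t=\dot v_J^t(0)-\dot v_J^{t+1}(0)$. By periodicity,
$$2\dot m(0)=\sum_{t<T}\langle r^t,\dot v_J^t(0)\rangle=\frac12\sum_{t<T}\|r^t\|^2>0 .$$
So (a) holds for small $\rho>0$. The product in (c) is $I-\rho[\bar W]_{JJ}+O(\rho^2)$, so (c) also holds for small $\rho>0$. Finally, (b) excludes only finitely many values of $\rho$.

### B. Proof of Lemma 2

For $s\ge\sigma$, we have $\ell(s)\le\ell(\sigma)e^{\nu(s-\sigma)/2}$. Since $\int_{\mathbb R}\operatorname{sech}=\pi$, Young's convolution inequality gives
$$\|u(\sigma)\|^2\le\pi\int_\sigma^\infty e^{-2\nu(s-\sigma)}\ell(s)^2\,ds\le\frac\pi\nu\,\ell(\sigma)^2 .$$

The identity $e^h\operatorname{sech}h=1+\tanh h$ yields
$$\langle g(\sigma),\varphi(s)\rangle=q(s)\big(1+\tanh(s-\sigma)\big).\tag{15}$$
The left side of (8) equals
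$$\int_\sigma^\tau\langle g(\sigma)-g(s),\ \ell(s)\varphi(s)-\nu u(s)\rangle\,ds .$$
By (15), the first part of the integrand is $(\ell q)(s)\tanh(s-\sigma)$. The second part has absolute value at most
$$\nu\int_s^\infty e^{-\nu(r-s)}(\ell q)(r)\,|\tanh(r-\sigma)-\tanh(r-s)|\,dr\le\nu(\ell q)(s)\min\{2,|s-\sigma|\}.$$
Now $\min\{2,|h|\}\le3|\tanh h|$ and $\nu\le\frac16$. So the left side of (8) is at least half the integral of $(\ell q)(s)|\tanh(s-\sigma)|$ over the interval between $\sigma$ and $\tau$.

The function $\ln(\ell q)$ is 2-Lipschitz. Restricting the integral to the subinterval of length $\min\{1,|\sigma-\tau|\}$ at either end gives (8).

By (15), $\langle g,u\rangle\le2\ell q$. Hence $\Psi(\sigma)\ge(1-2\nu)\int_\sigma^\infty\ell q\ge c_0(\ell q)(\sigma)$. The other inequality in (9) follows from (8) as $\tau\to\infty$, because $u(\tau)\to0$ and $\Psi(\tau)\to0$.

### C. Proof of Lemma 3

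*Relays.* Fix $i\in J$. Consider the triple $(0,0,0)$ and the curves of triples
$$(w,s,\psi)=\Big(z_i^t(\sigma),\ \ v_i^t\zeta(\sigma),\ \ -\int_\sigma^\infty\langle v_i^t\zeta,(z_i^t)'\rangle\Big),\qquad t<T.$$
By (11), $\rho z_i^t=v_i^tg+(\rho\dot v_i^t-v_i^t)\zeta$. By Lemma 1(b), equal values of $v_i^t$ give the same curve, and the value 0 gives the zero triple. By (10),
$$\|w\|+\|w'\|\le C_0q,\qquad\|s\|+\|s'\|\le C_0\sqrt\nu\,q,\qquad|\psi|\le C_0\sqrt\nu\,q^2.\tag{16}$$
We verify (1) with $M=C_0\sqrt\nu$ for two triples with parameters $\sigma$ and $\tau$.

Suppose first that they lie on the same nonzero curve and $|\sigma-\tau|\le1$. We have $\|g(\sigma)-g(\tau)\|\ge c_0q(\sigma)|\sigma-\tau|$. For small $\nu$, (10) gives a bound of the same form for $\|w-\tilde w\|$. By (16), the two left sides in (1) are at most $C_0\sqrt\nu\,q(\sigma)|\sigma-\tau|$ and $C_0\sqrt\nu\,q(\sigma)^2|\sigma-\tau|^2$. So (1) holds.

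For any other pair on nonzero curves, let $a,b$ be the corresponding values of $v_i^t$. The ratio
$$\frac{\|ag(\sigma)-bg(\tau)\|}{q(\sigma)+q(\tau)}$$
is a continuous function of $\sigma-\tau$ alone, with positive limits at $\pm\infty$. It vanishes only if $\sigma=\tau$ and $a=b$. It is therefore at least $c_0$ for the pairs in question. For small $\nu$, this gives $\|w-\tilde w\|\ge c_0(q(\sigma)+q(\tau))$, and (16) implies (1). Pairs involving the zero triple follow in the same way from $\|w\|\ge c_0q(\sigma)$.

Interpolate the zero triple and the triples at $\sigma_0,\dots,\sigma_N$ by a $C_0\sqrt\nu$-smooth function $\psi_i$. Put $\tilde D_i=\frac\rho2\|\cdot\|^2+\psi_i$. For small $\nu$, this function is convex and $\frac12$-smooth, and (11) gives (a).

*Terminals.* Fix $i\in\{1,2\}$. For $j\le N$, write $\xi^j=\xi_i(\sigma_j)$ and define
$$A_j(z)=\Psi(\sigma_j)-\tfrac{\kappa_i}{2L}\|u_j-u_0\|^2+\langle\xi^j,z-u_j\rangle .$$
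Let $\Delta_{jl}=\min\{1,|\sigma_j-\sigma_l|\}$. Lemma 2 and (7) give
$$\|u_j-u_l\|\le C(\ell_j+\ell_l)\Delta_{jl},\qquad\|u_0\|\le C\ell_j,\qquad\lambda\ell_j\le q_j/\Lambda .$$
The difference $A_j(u_j)-A_l(u_j)$ equals the left side of (8) at $(\sigma,\tau)=(\sigma_l,\sigma_j)$, minus $\frac{\kappa_i}{2L}\|u_j-u_l\|^2$. For large $\Lambda$, the bounds (8) and (9) absorb all terms containing $\kappa_i$, so
$$A_j(u_j)-A_l(u_j)\ge c(\ell_jq_j+\ell_lq_l)\Delta_{jl}^2,\qquad A_j(u_j)\ge c\,\ell_jq_j,\qquad A_j(0)\le0.\tag{17}$$
In addition, $\|\xi^j\|\le Cq_j$ and $\|\xi^j-\xi^l\|\le C(q_j+q_l)\Delta_{jl}$.

Let $\Pi=\max\{0,A_0,\dots,A_N\}$, which is minimized at 0. Define
$$\tilde D_i(\pm w)=\min_z\ \Pi(z)+\tfrac14\|w-z\|^2 .$$
This Moreau envelope is convex, $\frac12$-smooth, and minimized at 0. The gradient of the right side is $(w-z)/2\in\partial\Pi(z)$, where $z$ is the minimizer. Its norm is at most $Cq_0$.

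Suppose $\|w-u_j\|\le\sqrt\kappa$. Then $\|z-u_j\|\le\|w-u_j\|+Cq_0$, which tends to 0 with $\kappa$. By (17) and $\ell_j\ge\ell(0)$, we have $A_j(z)>0$, so the zero piece is inactive at $z$.

If $A_l$ is active at $z$, then $A_j(u_j)-A_l(u_j)\le\langle\xi^l-\xi^j,z-u_j\rangle$. By (17),
$$\Delta_{jl}\le\frac{C\|z-u_j\|}{\min\{\ell_j,\ell_l\}}<1 .$$
Thus $\ell_l$ and $q_l$ are within constant factors of $\ell_j$ and $q_j$, and $\|\xi^l-\xi^j\|\le C\mu_j\|z-u_j\|$. Since $\partial\Pi(z)$ is the convex hull of the active slopes, (b) follows.

### D. Proof of Lemma 4

We argue by induction on $k$. The asserted bound is at most $\kappa^{3/4}$, so Lemma 3(b) applies at all earlier iterations.

In period $j$, let $\mathbf r^t=\tilde{\mathbf w}^{jT+t}-\mathbf z^t(\sigma_j)$, and regard $\mathbf r_J^t$ as padded with zeros. We have $\lambda\le\mu_j$, and
$$\|z_1^t(\sigma_j)-u_j\|+\|z_2^t(\sigma_j)+u_j\|+\|\mathbf z_J^t(\sigma_j)\|+\|\tilde w_2^0+u_0\|\le Cq_0.\tag{18}$$
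Lemma 3 and (13) therefore give
$$\mathbf r^{t+1}=\mathbf r^t-W_t(\rho\,\mathbf r_J^t+\mathbf a^t+\mathbf b^t),\tag{19}$$
where, with $\eta=C_0\sqrt\nu$,
$$\|\mathbf a^t\|\le\eta\|\mathbf r_J^t\|,\qquad\|\mathbf b^t\|\le C\mu_j(\|\mathbf r^t\|+q_0).$$

Let $E_j=\|\mathbf r^0\|+q_0$ and $Q_j=\|\mathbf r_J^0\|$ in period $j$. Iterating (19) at most $T$ times gives
$$\|\mathbf r^t\|+q_0\le CE_j,\qquad\|\mathbf r_J^t\|\le CQ_j+C\mu_jE_j.\tag{20}$$

On $[\sigma_j,\sigma_{j+1}]$, the function $u'$ is $C\ell_j$-Lipschitz and $\mathbf z_J^0$ is $Cq_j$-Lipschitz. By (12), the reference state jumps between periods by
$$\|\mathbf z^T(\sigma_j)-\mathbf z^0(\sigma_{j+1})\|\le C(\ell_j\mu_j^2+q_j\mu_j)\le C\mu_jq_0 .$$

Each factor in Lemma 1(c) has norm at most 1, and $\|W_t\|\le2$. Take $\nu$ so small that $\omega:=\omega_0+(1+2\eta)^T-1<1$. Then (19) and (20) yield
$$Q_{j+1}\le\omega Q_j+C\mu_jE_j,\qquad E_{j+1}\le E_j+C_1Q_j+C\mu_jE_j,$$
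for a fixed constant $C_1$. Hence $V_j=E_j+C_1Q_j/(1-\omega)$ satisfies $V_{j+1}\le(1+C\mu_j)V_j$.

We have $V_0\le Cq_0$ and $\sum_{j<N}\mu_j\le\Sigma/m$. By (7),
$$V_j\le Cq_0e^{C\Sigma}\le C\Lambda\lambda\kappa^{-C\delta}.$$
Since $C$ does not depend on $\delta$, we may choose $\delta$ with $C\delta\le\frac18$. For small $\kappa$, (18) and (20) then give the asserted bound, which closes the induction.

### E. Proof of Theorem 1

*The problem.* Let $\vartheta=\gamma+\theta$, so that $1\le L\le2/\vartheta$. The function $G_i(w)=L\tilde D_i(w+\tilde w_i^0)$ is convex and $1/\vartheta$-smooth. Hence $G_i^*-\frac\vartheta2\|\cdot\|^2$ is convex, where $G_i^*$ is the conjugate. It has the subgradient $w-\vartheta x$ at $x=\nabla G_i(w)$.

Take the corresponding supporting affine functions for the finitely many points
$$w\in\{\tilde w_i^k-\tilde w_i^0:k<NT\}\cup\{-\tilde w_i^0\}.$$
Let $f_i$ be their maximum plus $\frac\theta2\|\cdot\|^2$, and let $X_i$ be the unit ball.

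For each of these pairs $(w,x)$, we have $w\in\partial(f_i+\frac\gamma2\|\cdot\|^2)(x)$. By Lemmas 3 and 4, $\|x\|\le CL\lambda\kappa^{-1/4}=C\kappa^{3/4}<1$. So $x$ is the primal response to $w$ in (4). Comparing (4) with (13), we obtain for $k<NT$
$$\mathbf w^k=\tilde{\mathbf w}^k-\tilde{\mathbf w}^0,\qquad x_i^k=L\nabla\tilde D_i(\tilde w_i^k).$$

Since $\nabla\tilde D_i(0)=0$, we also have $-\tilde w_i^0\in\partial f_i(0)$. Thus $\mathbf 0$ solves (2), and $\mathbf w^\star=-\tilde{\mathbf w}^0\in S^\perp$ satisfies $D(\mathbf w^\star)=-F^\star$. By Lemma 2, $\|\mathbf w^\star\|\le\sqrt{2\pi}/4+Cq_0<1$. The problem belongs to $\mathcal P_p$.

*The number of iterations.* For small $\kappa$, all steps $m\mu_j$ are at most $\frac12$. They equal $m\Lambda\lambda$ on $[\Sigma_0,\Sigma]$. Therefore
$$N\ge\frac{\nu\Sigma_0/4-1}{m\Lambda\lambda}\ge\frac{\nu\delta}{8m\Lambda}\,\frac L\kappa\ln\frac1\kappa .$$

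*The feasibility error.* Let $\bar\varphi=\int_0^{\Sigma+1}\varphi(s)\,ds$, so that $\|\bar\varphi\|\le\Sigma+1$. On $[0,\Sigma]$,
$$\langle g,\bar\varphi\rangle\ge q/2,\qquad0\le\langle u,\bar\varphi\rangle\le2\pi\ell/\nu .$$
For $\Lambda\ge12\pi/\nu$, this gives $\langle\xi_i,\bar\varphi\rangle\ge q/3$.

By Lemmas 3(b) and 4, $x_i^k/L$ differs from $\pm\xi_i(\sigma_j)$ by at most $C\mu_j\kappa^{3/4}\le Cq_j\kappa^{3/4}$ in period $j$. Hence, for small $\kappa$ and all $k<NT$,
$$\langle x_1^k-x_2^k,\bar\varphi\rangle\ge\tfrac12Lq(\Sigma)=\tfrac12\Lambda\ell(0)\,\kappa^{1-\nu\delta/4}.$$
This linear inequality passes to convex combinations. Since $\|P\bar{\mathbf x}\|\ge\|\bar x_1-\bar x_2\|/\sqrt2$ and $\|\bar\varphi\|=O(\ln\frac1\kappa)$, we obtain $\|P\bar{\mathbf x}\|\ge\kappa^{1-\nu\delta/8}$ for small $\kappa$. Any sufficiently small $\beta>0$ now has the stated property.

### F. Proof of Lemma 5

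Smoothness of $\Phi$ and Assumption 1 give
$$\Phi(\mathbf w^k)-\Phi(\mathbf w^{k+1})\ge\frac{2-\bar c}{2L}\|\mathbf y^k\|_{W_k}^2\ge\frac{(2-\bar c)L}4\|\mathbf w^{k+1}-\mathbf w^k\|^2.\tag{21}$$
We use two problems with $d=1$.

Suppose $\gamma\ge4\epsilon$, so that $p=2$. Take $X_i=[0,1]$ and $f_i(x)=-2\epsilon x$, with $\mathbf w^\star=\mathbf 0$. Then $\mathbf w^k=\mathbf 0$ and $x_i^k=2\epsilon/\gamma\le\frac12$ for all $k$. The objective error is always at least $n\epsilon>\epsilon$.

Otherwise, $\gamma+\theta\le1$ and $L\ge\epsilon^{1-p}/4$. Fix nodes $a\ne b$. Take $X_a=[-2\epsilon,0]$ and $f_a(x)=\frac x2+\frac\theta2x^2$. For $i\ne a$, take $X_i=\{0\}$ and $f_i(x)=\frac\theta2x^2$. A dual optimum is $\frac12(e_a-e_b)$.

As long as $w_a^k\le\frac14$, the primal iterate is $-2\epsilon e_a$, whose feasibility error exceeds $\epsilon$. Here $D_\gamma\ge0$ and $\Phi(\mathbf 0)\le\epsilon$. By (21) and the Cauchy–Schwarz inequality, $\|\mathbf w^k\|^2\le C_0k\epsilon/L$. This proves $\underline K(\epsilon)\ge c_0L/\epsilon$.

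For RFDGM, we also have $\frac{\kappa_a}2(w_a^k)^2\le\Phi(\mathbf w^k)\le\epsilon$. If $\kappa_a\ge32\epsilon$, then $w_a^k\le\frac14$ for all $k$.

### G. Proof of Lemma 6

(a) The identity $D(\mathbf w^\star)=-F^\star$ gives $F(\mathbf x)-F^\star\ge\langle\mathbf w^\star,\mathbf x\rangle\ge-\|P\mathbf x\|$. By (3) and weak duality,
$$F(\mathbf x^k)-\langle\mathbf w^k,\mathbf x^k\rangle\le-D_\gamma(\mathbf w^k)\le F^\star+n\gamma/2 .$$
Since $\mathbf w^k\in S^\perp$, the second inequality follows.

On $\mathcal P_1$, the function $D$ is 1-smooth and $\nabla D(\mathbf w^\star)\in S$. On $\mathcal P_2$, it is $\sqrt n$-Lipschitz. In both cases $D(\mathbf 0)-D(\mathbf w^\star)\le\sqrt n$, and (3) gives the last claim.

(b) Let $Q$ be the sum of $\|\mathbf y^k\|_{W_k}^2$ over the window. Each step changes $\mathbf y^k$ by at most $\|W_k\mathbf y^k\|\le\sqrt{2Q}$. When a link is present, the gradients at its ends differ by at most $\sqrt{Q/\underline h}$. They therefore differ by at most $C_0\sqrt Q$ throughout the window. Connectivity gives $\|P\mathbf y^k\|^2\le C_0Q$, and (21) completes the proof.

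(c) Let $\Delta_j=\Phi(\mathbf w^{jB})-\Phi(\hat{\mathbf w})$. Convexity gives $\Delta_j\le M\|P\mathbf y^{jB}\|$. By (b), $\Delta_j^2\le C_0LM^2(\Delta_j-\Delta_{j+1})$, and hence $\Delta_j\le C_0LM^2/j$. Summing (b) from $j=K/B$ onward gives $\sum_{k\ge K}\|P\mathbf y^k\|^2\le C_0L^2M^2/K$. The Cauchy–Schwarz inequality yields (c).

### H. Proof of Theorem 2

*Lower bounds.* Lemma 5 gives $\Omega(\epsilon^{-p})$ on every network. It also lets us assume that $\gamma<4\epsilon$, $L\ge\epsilon^{1-p}/4$, and $\kappa_i<32\epsilon$ for all $i$. If the network is not static, Theorem 1 with $\kappa=32\epsilon$ then gives $\Omega(\epsilon^{-p}\ln\frac1\epsilon)$.

*Upper bounds.* It suffices to reach accuracy $O(\epsilon)$ and then rescale $\epsilon$. Take $\kappa_i=\epsilon$, and $\gamma=\epsilon/n$ if $p=2$, so that $L=O(\epsilon^{1-p})$.

Let $\hat{\mathbf w}$ minimize $\Phi$ on $S^\perp$. Comparing it with $\mathbf w^\star$ and using (3) gives $\|\hat{\mathbf w}\|\le\sqrt2$. Also $\|P\mathbf x^k\|\le\|P\mathbf y^k\|+\epsilon\|\mathbf w^k\|$. By Lemma 6(a), it is enough to show
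$$\|\mathbf w^k-\hat{\mathbf w}\|=O(1),\qquad\|P\mathbf y^k\|=O(\epsilon).\tag{22}$$

For an arbitrary network, we argue as in [1]. With $\Delta_j$ as in Appendix G, strong convexity gives $\Delta_j\le\|P\mathbf y^{jB}\|^2/(2\epsilon)$. By Lemma 6, $\Delta_{j+1}\le(1-c_0\epsilon/L)\Delta_j$ and $\Delta_0=O(1)$. After $O(\frac L\epsilon\ln\frac1\epsilon)$ iterations, the gap stays below $\epsilon^2/L$. Strong convexity and Lemma 6(b) then give (22).

For a static network, write $W_k=\alpha_kW$ with $\|W\|=1$ and $0<\alpha_k<2$. The range of $W$ is $S^\perp$. Substitute $\mathbf w=W^{1/2}\mathbf s$ with $\mathbf s\in S^\perp$. Then (4) is gradient descent with steps $\alpha_k/L$ on the convex $L$-smooth function $\mathbf s\mapsto\Phi(W^{1/2}\mathbf s)$.

By cocoercivity of the gradient, both the distance from $\mathbf s^k$ to the minimizer and the gradient norm $\|\mathbf y^k\|_W$ are nonincreasing. The first fact gives $\|\mathbf w^k-\hat{\mathbf w}\|=O(1)$. The second, together with Lemma 6(c), gives $\|P\mathbf y^k\|=O(L/k)$ for $k\ge2B$. So (22) holds for all $k\ge\max\{2B,L/\epsilon\}$.

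### I. Proof of Theorem 3

Part (b) follows from Lemma 5. For (a), Lemma 6(a) shows that $R\le C_0$ on the set $\{\mathbf w\in S^\perp:\Phi(\mathbf w)\le\Phi(\mathbf 0)\}$. By (14), this set lies in a ball of radius $C_0$. It contains a minimizer of $\Phi$ on $S^\perp$ and, by (21), all iterates. Hence Lemma 6(c) applies with $M=O(1)$.

The vector $\nabla R_i(w_i)$ is a nonnegative multiple of $w_i$ and vanishes when $\|w_i\|\le2$. Since $\|w_i^\star\|\le1$,
$$\langle\nabla R_i(w_i),w_i-w_i^\star\rangle\ge\|\nabla R_i(w_i)\| .$$
By convexity and (3),
$$\langle\mathbf x^k,\mathbf w^k-\mathbf w^\star\rangle\ge D_\gamma(\mathbf w^k)-D_\gamma(\mathbf w^\star)\ge-n\gamma/2 .$$
Adding these inequalities gives
$$\|\nabla R(\mathbf w^k)\|\le\langle\mathbf y^k,\mathbf w^k-\mathbf w^\star\rangle+n\gamma/2\le C_0(\|P\mathbf y^k\|+\gamma).$$

By (4) and Lemma 6(a), both $\|P\mathbf x^k\|$ and $F(\mathbf x^k)-F^\star$ are at most $C_0(\|P\mathbf y^k\|+\gamma)$. Both are convex functions of $\mathbf x^k$, so Lemma 6(c) bounds their values at the average by $C_0(L/K+\gamma)$. The first inequality of Lemma 6(a) bounds the objective error from below, which completes the proof.
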